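# SHARP NO-SIGNAL LOWER BOUNDS FOR ALL ESTIMATORS THAT MIMIC THE BLOCKWISE SHRINKAGE ORACLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efromovich (2004) bounded from below the risks of three blockwise shrinkage wavelet estimates when the signal is zero. We prove a bound of this kind, in the Gaussian sequence model, for every estimator whose risk on a block of length $L$ is at most $1+t$ times the risk of the linear oracle plus a remainder $d$. The bound is an absolute constant times the no-signal risk $\rho_*$ of the Efromovich-Pinsker (EP) estimate at a critical threshold determined by $(L,t,d)$. It holds for all $L\ge1$ and $t,d\ge0$, and its order is attained once $d$ exceeds an absolute multiple of $\rho_*$. If $d+t^2L/(1+t)\to\infty$ and $d\ge2\rho_*$, we find the least no-signal risk up to a factor $1+o(1)$, uniformly in $L$. In this regime a logistic smoothing of the EP estimate is optimal, the best EP estimate loses exactly the factor $e$, and every Stein estimate loses an unbounded factor.

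*Key words and phrases:* Adaptation, constrained risk, noncentral chi-squared distribution, oracle inequality, Stein shrinkage, thresholding, wavelets.

## 1. Introduction

Blockwise shrinkage is usually justified by an oracle inequality, which compares the risk of a data-driven estimate with the risk of the best linear shrinkage of each block. Such inequalities go back to Efromovich and Pinsker (1984); see also Donoho and Johnstone (1995), Cai (1999), Cavalier and Tsybakov (2001) and Efromovich (2008). Efromovich (2004) proposed to examine the same estimates from below, through their risks at the zero function.

We work in the setting of that article. Let $\psi_{j,k}$ be periodized orthonormal wavelets on $[0,1]$, let $f=\sum\theta_{j,k}\psi_{j,k}$, and suppose that we observe

$$\tilde\theta_{j,k}=\theta_{j,k}+(v/n)^{1/2}\xi_{j,k},\qquad j_0\le j\le J,\quad 1\le k\le 2^j .$$

Here $J=\lfloor\log_2(n/\ln n)\rfloor$, $v$ is known, and the $\xi_{j,k}$ are independent standard normal variables. Each scale is split into blocks $T_{j,m}$ of lengths $L_{j,m}$. The no-signal function is $f_0\equiv0$.

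After multiplication by $(n/v)^{1/2}$, a block becomes a vector $X\sim N(\theta,I_L)$. Write $S=|X|^2$ for its energy and $r=|\theta|^2$. A *rule* is an estimator $\delta$ of $\theta$, possibly randomized, and its risk is $R(\theta,\delta)=E_\theta|\delta-\theta|^2$. The oracle $rX/(L+r)$ has risk

$$R_o(r)=\frac{Lr}{L+r}.$$

The EP and Stein rules, with thresholds $\lambda^2\ge 0$ and $\mu>-1$, are

$$\Big(1-\frac LS\Big)I\big(S>(1+\lambda^2)L\big)X,\qquad \Big(1-\frac{(1+\mu)L}{S}\Big)_+X .$$

The James-Stein rule is the case $\mu=-2/L$, $L>2$. Denote the three risks at $\theta=0$ by $\rho(L,\lambda^2)$, $\rho_S(L,\mu)$ and $\rho_{JS}(L)$.

Call a wavelet estimate $\check f$ *energy-based* if it multiplies each block by a factor that depends on the data only through the energies of the blocks. Let $R_{j,m}$ be its normalized risk on $T_{j,m}$ under $f_0$. Sign changes and permutations within blocks show, as in Efromovich (2004), that

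$$E_{f_0}\check f^2(x_0)=\frac vn\sum_{j,m}R_{j,m}\Psi_{j,m}(x_0),\qquad E_{f_0}\int_0^1\check f^2=\frac vn\sum_{j,m}R_{j,m},\tag{1.1}$$

where $\Psi_{j,m}=L_{j,m}^{-1}\sum_{k\in T_{j,m}}\psi_{j,k}^2$. The main theorem of that article is (1.1) combined with the inequality

$$\rho(L,\lambda^2)\ge c\Big[\frac{L^{1/2}\lambda^2}{1+\lambda^2}+\frac{L^{-1/2}}{(1+\lambda^2)^2}\Big]e^{-H(L,\lambda^2)},\qquad H(L,\lambda^2)=\frac L2\big[\lambda^2-\ln(1+\lambda^2)\big].\tag{1.2}$$

This bound concerns one procedure, and it does not say whether another procedure could do better. The question needs a constraint, since the zero estimate has no risk at $f_0$. The natural constraint is the guarantee for which blockwise shrinkage is used:

$$R(\theta,\delta)\le(1+t)R_o(|\theta|^2)+d\qquad\text{for all }\theta\in\mathbb R^L.\tag{1.3}$$

Our aim is to find the least no-signal risk among all rules that satisfy (1.3).

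Earlier lower bounds are of two kinds. Efromovich (2005, 2007) continued the study of particular blockwise estimates. Bounds for arbitrary estimators that do well at a point were given by Bickel (1983) and Brown and Low (1996), and in function estimation by Cai and Low (2005) and Cai (2008). For instance, Cai and Low (2005) found the order of the logarithm of the least no-signal risk of a rate-minimax estimate.

The sharpest related results known to us concern $L=1$. Donoho and Johnstone (1994) proved that the oracle factor $2\ln n$ is optimal to first order. For the neighbouring problem of sparse minimax estimation, Johnstone (1994) and Guo *et al.* (2022) obtained second-order expansions, and showed that soft thresholding is not second-order optimal. In our problem, a second-order expansion of the threshold determines the no-signal risk only up to a factor $\exp\{o((H\ln H)^{1/2})\}$. The results below determine it up to an absolute factor, and asymptotically up to $1+o(1)$, for all block lengths at once.

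Two devices in the proofs are classical: a prior with a large atom at zero (Bickel (1983), Donoho and Johnstone (1994)), and averaging over spheres (Stein (1956)). The additional work is a risk expansion whose error is $o(1)$ at the least favorable signal, uniformly in $L$.

Section 2 states the bounds, Section 3 discusses them, and Section 4 concludes. The proofs are in the Appendix.

## 2. Lower bounds

Throughout, $c$ and $C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. We first replace (1.2) by the exact order.

**PROPOSITION 2.1.** *For all $L\ge1$ and $\lambda^2,\mu\ge0$,*

$$\rho(L,\lambda^2)\asymp\Big[1+\frac{L^{1/2}\lambda^2}{1+\lambda^2}\Big]e^{-H(L,\lambda^2)},\qquad \rho_S(L,\mu)\asymp\frac{e^{-H(L,\mu)}}{(1+\mu)^2}\Big[1+\frac{L^{1/2}\mu}{1+\mu}\Big]^{-3},$$

*and $\rho_{JS}(L)\asymp1$ for $L>2$. As $H(L,\lambda^2)\to\infty$,*

$$\rho(L,\lambda^2)=(1+o(1))\,\frac{2\lambda^2}{1+\lambda^2}\,\frac{(L/2)^{L/2}e^{-L/2}}{\Gamma(L/2)}\,e^{-H(L,\lambda^2)}.\tag{2.1}$$

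We now turn to arbitrary rules. Put

$$G(r)=r-R_o(r)=\frac{r^2}{L+r},\qquad \beta(r)=\frac{tR_o(r)+d}{G(r)}=\frac{tL+d}{r}+\frac{dL}{r^2}.$$

Thus $G$ is the gain of the oracle over the zero estimate, and $\beta$ is the fraction of this gain that (1.3) allows a rule to lose. Let $\chi_L^2(r)$ be a chi-squared variable with $L$ degrees of freedom and noncentrality $r$. The *critical threshold* $\lambda_*^2=\lambda_*^2(L,t,d)$ is the smallest $\lambda^2\ge0$ such that

$$P\big(\chi^2_L(r)\le(1+\lambda^2)L\big)\ge\beta(r)\quad\text{for some }r>0.\tag{2.2}$$

Set

$$\rho_*=\rho(L,\lambda_*^2),\qquad H_*=H(L,\lambda_*^2),\qquad \eta=\frac{\lambda_*^2}{(1+\lambda_*^2)^2}\in[0,1/4].$$

Let $V=V(L,t,d)$ be the infimum of $R(0,\delta)$ over all rules satisfying (1.3), with $\inf\emptyset=\infty$.

**THEOREM 2.1.** *Let $L\ge1$, $t\ge0$ and $d\ge0$.*

(a) *Every rule satisfying (1.3) has $R(0,\delta)\ge c\rho_*$.*

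(b) *If $d\ge C\rho_*$, then some EP rule satisfies (1.3) and has $R(0,\delta)\le C\rho_*$.*

(c) *As $H_*\to\infty$, we have $V\ge(1-o(1))e^{-1-\eta}\rho_*$. If also $d\ge2\rho_*$, then*

$$V=(1+o(1))\,e^{-1-\eta}\rho_*.\tag{2.3}$$

*The $o(1)$ terms are uniform in $(L,t,d)$.*

*Remark 2.1.* At $\theta=0$, inequality (1.3) reads $R(0,\delta)\le d$. Hence no rule satisfies it when $d<c\rho_*$, and the restriction in (b) is necessary up to a constant.

*Remark 2.2.* The value (2.3) is approached by the explicit rules

$$\frac{(1-L/S)_+\,X}{1+\exp\{1+\eta-\varepsilon-\kappa[S-(1+\lambda_*^2)L]\}},\qquad \kappa=\frac{\lambda_*^2}{2(1+\lambda_*^2)}.\tag{2.4}$$

For a fixed small $\varepsilon>0$, large $H_*$ and $d\ge2\rho_*$, the rule (2.4) satisfies (1.3). Its no-signal risk is $(e^\varepsilon+o(1))V$.

The next result locates the critical threshold and shows when $H_*$ is large.

**PROPOSITION 2.2.** *Let $\gamma=d+t^2L/(1+t)$. Then $1+H_*\asymp1+\gamma$. As $\gamma\to\infty$,*

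$$\lambda_*^2L=b+[2(L+2b)]^{1/2}\big[(\ln\gamma)^{1/2}+o(1)\big],$$

*where $b$ is the positive root of $b^2=(tL+d)b+dL$.*

Theorem 2.1 gives global and pointwise bounds for wavelet estimates. Write $r_{j,m}=nv^{-1}\sum_{k\in T_{j,m}}\theta_{j,k}^2$. Given numbers $t_{j,m},d_{j,m}\ge0$, let $R_{o,j,m}$, $\rho_{*j,m}$, $H_{*j,m}$ and $\eta_{j,m}$ be the above quantities for the block $T_{j,m}$.

**COROLLARY 2.1.** *Let $\check f$ be any estimate, with wavelet coefficients $\check\theta_{j,k}$. Suppose that for each block, and each $f$ in the span of the wavelets of that block,*

$$\frac nv\,E_f\sum_{k\in T_{j,m}}(\check\theta_{j,k}-\theta_{j,k})^2\le(1+t_{j,m})R_{o,j,m}(r_{j,m})+d_{j,m}.\tag{2.5}$$

*Then*

$$E_{f_0}\int_0^1\check f^2\ge c\,\frac vn\sum_{j,m}\rho_{*j,m}.$$

*If $\check f$ is energy-based, then also, for every $x_0\in[0,1]$,*

$$E_{f_0}\check f^2(x_0)\ge c\,\frac vn\sum_{j,m}\rho_{*j,m}\Psi_{j,m}(x_0).$$

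*If all $d_{j,m}\ge C\rho_{*j,m}$, an EP estimate satisfies (2.5) and attains both bounds up to an absolute factor.*

*If $\min H_{*j,m}\to\infty$, both bounds hold with $c\rho_{*j,m}$ replaced by $(1-o(1))e^{-1-\eta_{j,m}}\rho_{*j,m}$. They are then attained up to $1+o(1)$, provided that all $d_{j,m}\ge2\rho_{*j,m}$.*

We can also find the least remainder in a global oracle inequality. Define

$$\Delta=\inf_{\check f}\sup_f\Big\{\frac nv E_f\int_0^1(\check f-f)^2-\sum_{j,m}(1+t_{j,m})R_{o,j,m}(r_{j,m})\Big\}.$$

The infimum is over all estimates, blockwise or not, and $f$ ranges over the span of the wavelets in the blocks. In the next corollary the blocks may form any partition of a finite set of coefficients.

**COROLLARY 2.2.** *Compute $\rho_{*j,m}$, $H_{*j,m}$ and $\eta_{j,m}$ with $d_{j,m}=0$. Then $\Delta\asymp\sum_{j,m}\rho_{*j,m}$. If $\min H_{*j,m}\to\infty$, then*

$$\Delta=(1+o(1))\sum_{j,m}e^{-1-\eta_{j,m}}\rho_{*j,m}.$$

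Finally we compare the classical procedures with the optimum. Define $V_{EP}$ and $V_S$ like $V$, but with the infimum restricted to EP rules (any $\lambda^2\ge0$) and to Stein rules (any $\mu>-1$), respectively.

**THEOREM 2.2.** *If $H_*\to\infty$ and $d\ge2\rho_*$, then, uniformly in $(L,t,d)$,*

$$\frac{V_{EP}}V\to e,\qquad \frac{V_S}{V}\ge\exp\big\{(1-o(1))(H_*\ln H_*)^{1/2}\big\}.$$

## 3. Discussion of results

### 3.1 *James-Stein and Stein(0) estimates*

At zero threshold, Proposition 2.1 improves (1.2) by the factor $L^{1/2}$. By (1.1), the no-signal integrated risk of the James-Stein estimate, and of the Stein estimate with $\mu=0$, is of exact order $v/n$ times the number of blocks.

The bound of Efromovich (2004) left open the parametric rate $n^{-1}$ for block lengths growing faster than $2^{2j/3}$. Every scale contains a block, so for fixed $j_0$ the risk is at least of order $n^{-1}\ln n$, whatever the lengths.

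### 3.2 *EP estimate*

By Theorem 2.1, the risk studied in (1.2) is a limit for all estimators once the threshold is matched to the guarantee through (2.2). No change of procedure can improve the exponent or the factor in front of it by more than a constant.

In the regime of Theorem 2.2, the remaining loss comes from the jump at the threshold. Replacing the jump by a logistic curve gains the factor $e$, and no further gain is possible. This factor is the same for term-by-term thresholding and for arbitrarily long blocks.

### 3.3 *Stein(>0) estimate*

At equal thresholds the EP and Stein risks have the same exponent, and the Stein risk is the smaller one. At equal guarantees (1.3), Theorem 2.2 reverses the order by an unbounded factor. The reason is that a Stein rule retains little of a signal near its threshold, so its threshold must be set lower.

### 3.4 *Blocks of equal length*

Suppose that there are $M$ blocks of length $L$ and that $t_{j,m}\equiv t$. Let $K$ be the infimum of the factors $1+t$ for which $\Delta\le1$.

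**COROLLARY 3.1.** *Let $H(L,\lambda_M^2)=\ln M$. As $M\to\infty$, uniformly in $L$,*

$$K=1+\lambda_M^2-(1+o(1))\big[2(1+2\lambda_M^2)L^{-1}\ln\ln M\big]^{1/2}.$$

For $L=\ln M+O(\ln\ln M)$, the limit of $K$ is the constant $4.50524\ldots$ of Cai (1999). It is approached from below, at a distance asymptotic to $c_0(\ln\ln M/\ln M)^{1/2}$ with $c_0\approx4.003$. For $L=1$, the correction to $2\ln M$ has the same form as in the sparse minimax expansion of Guo *et al.* (2022).

## 4. Conclusion

The no-signal risk of the EP estimate at the critical threshold bounds, up to an absolute factor, the no-signal risk of every rule that satisfies (1.3). For large $H_*$ and $d\ge 2\rho_*$ the factor is identified, and it separates three procedures: smoothed EP shrinkage is optimal, EP shrinkage loses $e$, and Stein shrinkage loses an unbounded amount. For bounded $H_*$ we obtain only the order of the least risk.

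## Appendix: Proofs

Let $p_r$ and $F_r$ be the density and the distribution function of $S\sim\chi_L^2(r)$, and let $\varphi$ be the standard normal density. For a threshold $\lambda^2$ put

$$u=\lambda^2L,\quad \tau=L+u,\quad \kappa=\frac u{2\tau},\quad \sigma^2=2(L+2u),\quad N=\frac u\sigma,\quad \eta=\frac{uL}{\tau^2}.$$

Also put $U=(S-L)_+$ and $D=S-L-r$. Since $H=\int_0^u x\,[2(L+x)]^{-1}dx$, direct calculation gives

$$2\tau\le\sigma^2\le4\tau,\quad \sigma\ge4N,\quad N\le\kappa\sigma\le2N,\quad N^2\le\kappa u\le2N^2,\quad \kappa u/2\le H\le\kappa u.\tag{A.1}$$

In particular $H\asymp N^2$.

**PROOF OF PROPOSITION 2.1.** The function $q(s)=sp_0(s)$ is log-concave. Also $q(\tau)=q(L)e^{-H}$, and $q(L)=(L/2)^{L/2}e^{-L/2}/\Gamma(L/2)\asymp L^{1/2}$. For $x>-\tau$,

$$\ln\frac{q(\tau+x)}{q(\tau)}=-\kappa x-\frac L2\Big[\frac x\tau-\ln\Big(1+\frac x\tau\Big)\Big].\tag{A.2}$$

Let $\omega=(\kappa+L^{-1/2})^{-1}$, so that $\omega\le L^{1/2}\le\tau$. By (A.2), $q(\tau+x)/q(\tau)\ge e^{-5/4}$ for $0\le x\le\omega$. For all $x\ge0$ this ratio is at most $e^{-\kappa x}$. By log-concavity it is also at most

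$$\frac{q(L+x)}{q(L)}\le e^{-x^2/[4(L+x)]}\le e^{1/8-x/(8L^{1/2})}.$$

The geometric mean of these two upper bounds is at most $2e^{-x/(16\omega)}$. Taking $\mu=\lambda^2$, we obtain

$$\rho=\int_0^\infty\Big(\frac{u+x}{\tau+x}\Big)^2q(\tau+x)\,dx\asymp q(\tau)\,\omega\,\frac{(u+\omega)^2}{\tau^2},$$

$$\rho_S=\int_0^\infty\Big(\frac{x}{\tau+x}\Big)^2q(\tau+x)\,dx\asymp q(\tau)\frac{\omega^3}{\tau^2}.$$

Moreover $(u+\omega)/\tau\asymp1/\omega$. If $\kappa\ge L^{-1/2}/4$, both sides are of order $\kappa$. Otherwise $\tau\le2L$, and both are of order $L^{-1/2}$. This proves the first two assertions.

Next, $\rho(L,0)\le\rho_{JS}\le E_0(S-L+2)^2/S=2$. Relation (2.1) is the statement $\rho\sim4\kappa q(\tau)$, which is proved in Lemma A.3(a) below. ∎

We need the standard description of the noncentral distribution. Let

$$Q(y)=\sum_{k\ge0}\frac{y^k}{k!\,(L/2)_k},$$

where $(a)_k$ is the rising factorial. If $\theta$ is uniform on the sphere $|\theta|^2=r$, then $Ee^{\theta\cdot x}=Q(r|x|^2/4)$. The likelihood ratio of this mixture with respect to $\theta=0$ is $\Lambda(S)$, where

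$$\Lambda(s)=p_r(s)/p_0(s)=e^{-r/2}Q(rs/4).$$

Put $h(s)=2yQ'(y)/Q(y)$ with $y=rs/4$, and $g(s)=h^2(s)/s$. Differentiation shows that

- $(\ln\Lambda)'(s)=h(s)/(2s)$;
- $E_\theta(\theta\cdot X\mid S)=h(S)$;
- the posterior mean under the uniform prior is $\bar\theta=h(S)X/S$, so that $|\bar\theta|^2=g(S)$.

Consequently a rule $a(S)X$ has risk

$$r-E_r[2ah-a^2S].\tag{A.3}$$

Termwise comparison gives $Q'\le2Q/L$, and so $Q(y)\le e^{2y/L}$ and $h\le rs/L$. Also $h\le(rs)^{1/2}$ by the Cauchy-Schwarz inequality. Considering $r\ge L$ and $r\le L$ separately, we get

$$g(s)\le4G(r)\max\{1,s/(L+r)\},\qquad E_rg^2\le CG^2(r).\tag{A.4}$$

Finally, $E_rD^4\le C(L+2r)^2$. For $r>u$, Markov's inequality gives

$$P_r\big(S\le\tau+(r-u)/2\big)\le C(L+2r)^2/(r-u)^4.\tag{A.5}$$

Part (a) of the next lemma is a Bessel ratio bound of the type given by Amos (1974). Part (c) extends the familiar James-Stein oracle inequality.

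**LEMMA A.1.** *Let $r>0$.*

(a) *If $h_0(s)$ is the positive root of $h_0^2+Lh_0=rs$, then $0\le h-h_0\le2$.*

(b) *$-r\,\partial F_r(s)/\partial r=h(s)p_r(s)$.*

(c) *If $0\le w(S)\le1$, the rule $wUX/S$ has risk at most $R_o(r)+4+E_r[(1-w)g]$.*

(d) *Let $\bar R(r,\delta)$ be the average risk over the sphere $|\theta|^2=r$. For every rule $\delta$ and every $A>0$,*

$$AR(0,\delta)+\bar R(r,\delta)\ge r-E_r\big[g\Lambda/(A+\Lambda)\big].$$

PROOF. Represent $S$ as $\chi^2_{L+2\nu}$, where $\nu$ is Poisson with mean $r/2$. Given $S=s$, the probabilities of $\nu=k$ are proportional to $y^k/[k!(L/2)_k]$. Hence $h=2E(\nu\mid s)$.

(a) In this part expectations are conditional on $S=s$. The ratio of consecutive probabilities gives

$$E\nu(\nu-1)+\frac L2E\nu=y,\qquad E\nu=E\frac{y}{\nu+L/2},\qquad E\nu(\nu-1)=E\frac{\nu y}{\nu+L/2}.$$

The variables $\nu$ and $y/(\nu+L/2)$ are negatively correlated, so $E\nu(\nu-1)\le(E\nu)^2$. Also $E\nu(\nu-1)\ge(E\nu)^2-E\nu$. Hence $0\le h^2+Lh-rs\le2h$. The middle expression equals $(h-h_0)(h+h_0+L)$, and (a) follows.

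(b) Differentiate the Poisson mixture, and use that $P(\chi^2_i\le s)-P(\chi^2_{i+2}\le s)$ is twice the density of $\chi^2_{i+2}$ at $s$. This gives $-r\,\partial F_r/\partial r=2E(\nu\mid s)p_r(s)$.

(c) Let $\delta_1=UX/S$. Its unbiased risk estimate (Stein (1981)) equals $S-L$ for $S\le L$ and $L-L^2/S+4L/S$ for $S>L$. The function equal to $s-L$ for $s\le L$ and to $L-L^2/s$ for $s>L$ is concave. Jensen's inequality therefore gives $R(\theta,\delta_1)\le R_o+4$. By convexity,

$$|w\delta_1-\theta|^2\le|\delta_1-\theta|^2+(1-w)\big(r-|\delta_1-\theta|^2\big).$$

Given $S$, the last bracket has mean $(2Uh-U^2)/S\le g$.

(d) The left side equals $E_0[A|\delta|^2+\Lambda(|\delta|^2-2\delta\cdot\bar\theta+r)]$. Minimize the integrand over $\delta$. ∎

In the next three lemmas $N\to\infty$, and $\ell=\ln N$. A quantity is called *negligible*, and is denoted by $\epsilon_N$, if it is $O(N^{-k})$ for every $k$. All estimates are uniform in $L$ and in the stated ranges.

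Let $r\le2u$. The moment generating function of $S$ gives $\ln E_re^{xD}\le2x^2(L+2r)\le2x^2\sigma^2$ for $|x|\le1/4$. Hence

$$P_r(|D|\ge\sigma x)\le2e^{-x^2/8},\qquad 0\le x\le\sigma.\tag{A.6}$$

Since $U^2/S=U^2/(L+U)\le(2u+|D|)^2/(L+2u)$, we also have, using (A.4),

$$E_r(U^2/S)^2+E_rg^2\le CN^4.\tag{A.7}$$

Thus the event $|D|>2\sigma\ell$ has negligible probability. By the Cauchy-Schwarz inequality, it contributes a negligible amount to the expectation of any variable bounded by $C(1+g+U^2/S)$. We use this fact without further comment.

**LEMMA A.2.** *Let $|r-u|\le\sigma\ell$ and $s=L+r+D$ with $|D|\le2\sigma\ell$. Then*

$$h(s)=r+O(\sigma\ell),\qquad G(r)=2\kappa u\,(1+o(1)),\qquad (\ln\Lambda)'(s)=\kappa\,(1+O(\ell/N)),$$

$$p_r(s)=(1+o(1))\,\sigma^{-1}\varphi(D/\sigma),\qquad g(s)=G(r)\Big[1+\frac{2LD}{\tau\sigma^2}\Big]+O(\ell^2).$$

PROOF. The equation for $h_0$ gives $h_0-r=rD/(h_0+r+L)$. With Lemma A.1(a) and (A.1), this proves the first line. It also shows that $s$, $h_0+L$ and $2(h_0+r+L)$ equal $\tau$, $\tau$ and $\sigma^2$, respectively, up to factors $1+O(\ell/\sigma)$. Therefore

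$$(\ln p_r)'(s)=\frac{L-2-s+h}{2s}=-\frac{D(h_0+L)}{2s(h_0+r+L)}+O(1/s)=-\frac D{\sigma^2}+O(\ell^2/\sigma^2).$$

Integration gives $p_r(s)=p_r(L+r)\exp\{-D^2/(2\sigma^2)+O(\ell^3/\sigma)\}$. The range considered has probability $1-o(1)$, which determines $p_r(L+r)$.

Finally, $g=h_0^2/s+O(1)$, and

$$\frac{h_0^2}s-G=\frac{rh_0}{h_0+L}-\frac{r^2}{r+L}=\frac{GLD}{(h_0+L)(h_0+r+L)}.$$

Replacing the denominator by $\tau\sigma^2/2$ costs $O(G\ell^2/\sigma^2)=O(\ell^2)$. ∎

Put $Y=\kappa(S-\tau)$, $z=(u-r)/\sigma$ and $\zeta=N\varphi(z)$. If $|z|\le\ell$ and $|k(x)|\le Ce^{-|x|}$, then

$$E_r[g\,k(Y)]=2\zeta\Big[\int k(x)\,dx+o(1)\Big]+\epsilon_N.\tag{A.8}$$

Indeed, the event $|Y|>\ell^2$ contributes a negligible amount. On $|Y|\le\ell^2$ we have $|S-\tau|\le\sigma\ell^2/N$. There Lemma A.2 gives $g\,p_r/\kappa=(1+o(1))\,2u\varphi(z)/\sigma=(1+o(1))\,2\zeta$.

We shall use two families of weights, with $|y|\le3$:

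$$\text{logistic: } w(x)=(1+e^{y-x})^{-1},\qquad\qquad \text{hard: } w(x)=I(x>y).$$

Both satisfy $|w(x)-I(x>0)|\le Ce^{-|x|}$ and

$$\int[I(x>0)-w]\,dx=y,\qquad \int w^2e^{-x}dx=e^{-y}.$$

The number $c_w=\int[I(x>0)-2w+w^2]\,dx$ equals $y-1$ for a logistic weight and $y$ for a hard weight. Let $R_w(r)$ be the risk of $\delta_w=w(Y)UX/S$. A hard weight gives an EP rule.

**LEMMA A.3.** (a) *We have $\rho\sim4\kappa q(\tau)=2up_0(\tau)$ and $R_w(0)\sim e^{-y}\rho$. If $r\le L/(Nu)$, then $E_r|\delta_w|^2\le(1+o(1))R_w(0)$.*

(b) *If $0\le z\le\ell$, then*

$$r-E_r[g\,w(Y)]=R_o+GF_r(\tau)+2\zeta[y-\eta+o(1)]+\epsilon_N,\tag{A.9}$$

$$R_w(r)=R_o+GF_r(\tau)+2\zeta[c_w-\eta+o(1)]+\epsilon_N.\tag{A.10}$$

PROOF. (a) With $s=\tau+x/\kappa$,

$$E_r|\delta_w|^2=4\kappa q(\tau)\int_{s>L} w^2(x)\Big[\frac{(s-L)/s}{u/\tau}\Big]^2\frac{q(s)}{q(\tau)}\Lambda(s)\,dx.$$

The bracket is at most $1+|x|$ and tends to 1, because $\kappa u\to\infty$. By (A.2), $q(s)/q(\tau)$ is at most $e^{-x}$ and tends to $e^{-x}$. If $r=0$, then $\Lambda=1$. If $r\le L/(Nu)$, then

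$$\Lambda(s)\le e^{r(s-L)/(2L)}\le e^{(1+|x|)/N}.$$

Since $w^2e^{-x}\le Ce^{-|x|}$, dominated convergence proves (a).

(b) By Lemma A.2, $1-F_r(\tau)\le C\varphi(z)+\epsilon_N$ and

$$E_r\big[D\,I(z\sigma<D\le2\sigma\ell)\big]=\sigma\big[(1+o(1))\varphi(z)+\epsilon_N\big].$$

Insert the expansion of $g$. We have $\ell^2\varphi(z)=o(\zeta)$ and $2GL\varphi(z)/(\tau\sigma)\sim2\zeta\eta$, so

$$E_r[g\,I(S>\tau)]=G[1-F_r(\tau)]+2\zeta[\eta+o(1)]+\epsilon_N.\tag{A.11}$$

Together with (A.8), this proves (A.9).

For (A.10), formula (A.3) can be written as

$$R_w(r)=r-E_r[(2w-w^2)g]-2E_r\Big[w(1-w)\,g\,\frac{U-h}h\Big]+E_r\Big[w^2\frac{(U-h)^2}S\Big].$$

When $|D|\le2\sigma\ell$, we have $(U-h)/h=O(\ell/N)$ and $(U-h)^2/S=O(\ell^2)$. By (A.8), $E_r[w(1-w)g]=O(\zeta)+\epsilon_N$ and $E_rw^2\le C\varphi(z)+\epsilon_N$. Thus the last two terms are $o(\zeta)+\epsilon_N$. Now apply (A.11) and (A.8) to $E_r[(2w-w^2)g]$. ∎

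From now on $\lambda^2=\lambda_*^2$, and $F_r$ stands for $F_r(\tau)$.

If $t=d=0$, then $\lambda_*^2=0$. Otherwise $F_r/\beta(r)$ tends to zero as $r\to0$ and as $r\to\infty$, locally uniformly in $\tau$. Its maximum over $r$ is therefore continuous in $\tau$. This maximum is also increasing and unbounded, so $\lambda_*^2$ is well defined. If $\lambda_*^2>0$, there is an $r_*>0$ with

$$F_r\le\beta(r)\ \text{ for all } r>0,\qquad F_{r_*}=\beta(r_*).\tag{A.12}$$

The function $r\beta(r)$ is nonincreasing, and $r^2\beta(r)$ is nondecreasing. The number $b$ of Proposition 2.2 solves $\beta(b)=1$. Hence

$$\beta(r)\ge b/r\quad(r\le b),\qquad b^2/r^2\le\beta(r)\le b/r\quad(r\ge b).\tag{A.13}$$

Note that the right side of (1.3) equals $R_o+G\beta$.

**LEMMA A.4.** *Let $z_0=(2\ell)^{1/2}$. As $N\to\infty$, both $b$ and $r_*$ equal $u-\sigma(z_0+o(1))$. The value $\zeta_*$ of $\zeta$ at $r_*$ satisfies $\zeta_*\asymp1$. Moreover,*

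$$(L+2r)^2/(r-u)^4=o(\beta(r))\quad\text{uniformly in } r\ge u+\sigma\ell.\tag{A.14}$$

PROOF. Let $r_0=u-\sigma z_0$. By Lemma A.2, $1-F_{r_0}=O(1/(Nz_0))$. If $b<r_0$, then (A.12) and (A.13) give $b\ge r_0F_{r_0}=r_0-o(\sigma)$. In either case,

$$b\ge u-\sigma(z_0+o(1)).$$

In particular, $\beta(r)\ge(1-o(1))u^2/r^2$ for $r\ge u$.

The function $r(L+2r)/(r-u)^2$ decreases on $r>u$, and at $r=u+\sigma\ell$ it is $O(u/\ell^2)$. This proves (A.14). By (A.5), $F_r<\beta(r)$ for $r\ge u+\sigma\ell$. For $u\le r\le u+\sigma\ell$ we have $F_r\le1/2+o(1)<\beta(r)$. Hence $r_*<u$. Also $r_*>b$, because $\beta(r_*)=F_{r_*}<1$. So Lemma A.2 applies at $r_*$, and $F_{r_*}\ge1/2-o(1)$.

The point $r_*$ minimizes $\beta(r)-F_r$. By Lemma A.1(b),

$$-r_*\beta'(r_*)=h(\tau)p_{r_*}(\tau)=(1+o(1))\zeta_*.$$

The left side lies between $\beta(r_*)$ and $2\beta(r_*)$, so $\zeta_*\asymp1$. It follows that $(u-r_*)^2/\sigma^2=2\ell+O(1)$, that is, $r_*=u-\sigma(z_0+o(1))$. Since $b<r_*$, the assertion about $b$ follows too. ∎

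We also need bounds for $N\le N_0$, where $N_0$ is any fixed number. The constants here depend on $N_0$, which will be chosen as an absolute constant.

In this range $u\le CL^{1/2}$, and $\rho_*\asymp1$ by Proposition 2.1. Applying (A.5) for $r\ge\max(2u,L^{1/2})$, and $F_r\le1$ for smaller $r$, we get

$$r^2F_r\le CL,\qquad rF_r\le CL^{1/2}\qquad\text{for all } r.\tag{A.15}$$

By (2.2), $\beta(r')\le F_{r'}$ for some $r'$. The monotonicity of $r\beta$ and $r^2\beta$ then gives

$$\beta(r)\le \frac{r'F_{r'}}r+\frac{r'^2F_{r'}}{r^2}\le C\Big(\frac{L^{1/2}}r+\frac L{r^2}\Big)\qquad\text{for all } r.\tag{A.16}$$

**LEMMA A.5.** *For every $(L,t,d)$ there are $r,A,B>0$ such that every rule satisfies*

$$AR(0,\delta)+\bar R(r,\delta)\ge(1+t)R_o(r)+d+B,\tag{A.17}$$

*and $B/(A+1)\ge c\rho_*$. As $N\to\infty$, they can be chosen so that $B/(A+1)\sim e^{-1-\eta}\rho_*$.*

PROOF. First let $N\to\infty$. Take $r=r_*$, $y=1+\eta$ and $A=\Lambda(\tau+y/\kappa)$, and let $w$ be the logistic weight with this $y$.

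By Lemma A.2, $\Lambda/A=(1+o(1))e^{Y-y}$ uniformly on $|Y|\le\ell^2$. On this set,

$$\Lambda/(A+\Lambda)=w(Y)+o(1)\,w(Y)(1-w(Y)).$$

Since $\Lambda$ is increasing, the difference between $\Lambda/(A+\Lambda)$ and $w(Y)$ is negligible elsewhere. Lemma A.1(d), (A.8), (A.9) and (A.12) now give

$$AR(0,\delta)+\bar R(r_*,\delta)\ge R_o+G\beta(r_*)+2\zeta_*+o(1).$$

So (A.17) holds with $B\sim2\zeta_*$. By Lemmas A.2 and A.3(a),

$$A\sim e^y\,\frac{p_{r_*}(\tau)}{p_0(\tau)}\sim e^y\,\frac{\zeta_*/u}{\rho_*/(2u)}=\frac{2\zeta_*e^y}{\rho_*}.$$

Proposition 2.1 gives $\rho_*\le CNe^{-H_*}\to0$, so $A\to\infty$ and $B/(A+1)\sim e^{-y}\rho_*$. This proves the lemma for $N$ larger than some absolute $N_0$.

Now let $N\le N_0$. By (A.16), there is an absolute $M_0$ such that $r=M_0L^{1/2}$ satisfies $\beta(r)\le1/2$ and $G(r)\ge M_0^2/(1+M_0)\ge4$. If $\theta$ and $\theta'$ are independent and uniform on the sphere of squared radius $r$, then

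$$E_r[g\Lambda]=E_0|\Lambda\bar\theta|^2=E\big[\theta\cdot\theta'\,e^{\theta\cdot\theta'}\big]\le\big(r^2/L\big)^{1/2}Q(r^2)^{1/2}\le M_0e^{M_0^2}.$$

Take $A=M_0e^{M_0^2}$. By Lemma A.1(d), the left side of (A.17) is at least $r-1\ge R_o+G\beta+1$. Thus $B=1$ works. ∎

**LEMMA A.6.** *Fix $0<\varepsilon<1$, and let $w$ be the logistic or the hard weight with $c_w=\eta-\varepsilon$. For all $N$ larger than a constant depending only on $\varepsilon$, and all $r\ge0$,*

$$R_w(r)\le(1+t)R_o(r)+\max\{d,(1+\varepsilon)R_w(0)\}.$$

PROOF. We distinguish five ranges of $r$. In all but the first we show that $R_w\le R_o+G\beta$. By (A.3), we always have $R_w(r)\le r+E_r|\delta_w|^2$.

*Range 1: $r\le L/(Nu)$.* Here $r<b$. Since $b(b-tL)/(L+b)=d$,

$$r-(1+t)R_o=\frac{r(r-tL)}{L+r}\le d\,\frac{r/(L+r)}{b/(L+b)}\le\frac{Cd\,\tau}{Nu^2}=o(1)\,d.$$

By Lemma A.3(a), $R_w(r)-(1+t)R_o\le(1+o(1))R_w(0)+o(1)d$, which suffices.

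*Range 2: $L/(Nu)<r\le u-10\sigma z_0$.* Here $r\le b-\sigma$, so (A.13) gives

$$R_o+G\beta-r=G(\beta-1)\ge\frac{r(b-r)}{L+r}\ge\frac\sigma{1+Nu}\ge\frac1{2N^2}.$$

On $S\le\tau-\sigma$ we have $w\le Ce^{-N}$. By (A.6), $P_r(S>\tau-\sigma)\le2e^{-81z_0^2/8}\le2N^{-20}$. Hence (A.7) gives $E_r|\delta_w|^2=O(N^{-8})$, which is smaller than $1/(2N^2)$.

*Range 3: $u-10\sigma z_0\le r\le u$.* Here $\zeta\ge cN^{-99}$, so negligible terms are $o(\zeta)$. By (A.10) and (A.12),

$$R_w\le R_o+G\beta-2\zeta(\varepsilon-o(1))\le R_o+G\beta.$$

*Range 4: $u\le r\le u+\sigma\ell$.* Lemmas A.1(c) and A.2, together with (A.8), give $R_w\le R_o+4+G(1/2+o(1))$. In this range $\beta\ge1-o(1)$ and $G\to\infty$.

*Range 5: $r>u+\sigma\ell$.* On $S\le\tau+(r-u)/2$ we have $g\le4G$ by (A.4), and this event has the probability bound (A.5). On its complement,

$$1-w\le Ce^{-\kappa(r-u)/2}\le C[\kappa(r-u)]^{-4}\le C(L+2r)^2/(r-u)^4,$$

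because $\kappa^{-2}\le\sigma^2\le2(L+2r)$. By (A.4) and (A.14), $E_r[(1-w)g]=o(G\beta)$. The function $G\beta=tR_o+d$ is nondecreasing, so $G\beta\ge G(b)\to\infty$. Lemma A.1(c) completes the proof. ∎

**PROOF OF THEOREM 2.1.** A rule satisfying (1.3) has $\bar R(r,\delta)\le(1+t)R_o(r)+d$. By (A.17), $R(0,\delta)\ge B/A$. This proves (a) and the lower bound in (c).

For the upper bound in (c), apply Lemma A.6 with the logistic weight and $y=1+\eta-\varepsilon$. This is the rule (2.4). By Lemma A.3(a), $R_w(0)\sim e^{\varepsilon-1-\eta}\rho_*$. For small $\varepsilon$ and large $N$ we have $(1+\varepsilon)R_w(0)\le2\rho_*\le d$, so (1.3) holds. Let $\varepsilon\downarrow0$.

For (b), we show that for every $(L,t,d)$ some EP rule satisfies

$$R(0,\delta)\le C\rho_*,\qquad R(\theta,\delta)\le(1+t)R_o+\max\{d,C\rho_*\}.\tag{A.18}$$

For large $N$, use Lemma A.6 with the hard weight and $\varepsilon=1/2$. For $N\le N_0$, use the threshold $\lambda_*^2$. By Lemma A.1(c), (A.4) and (A.15), the risk is then at most

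$$R_o+4+4(\tau/L)\,r^2F_r/L\le R_o+C.$$

Since $\rho_*\asymp1$ in this range, (A.18) follows. ∎

**PROOF OF PROPOSITION 2.2.** The case $t=d=0$ is trivial. Otherwise $G(b)=tR_o(b)+d$ and $b\ge tL$, so $G(b)\ge\max\{d,G(tL)\}$. If $tR_o(b)\ge d$, then $b\le2tL$ and $G(b)\le4G(tL)$. If not, then $G(b)\le2d$. Since $\gamma=d+G(tL)$, we get $G(b)\asymp\gamma$.

For bounded $N$, (A.16) gives $b\le CL^{1/2}$, so $G(b)\le C$. For large $N$, Lemma A.4 gives $G(b)\asymp N^2\asymp H_*$. Hence $1+H_*\asymp1+\gamma$.

The expansion follows from Lemma A.4, because $z_0^2=\ln\gamma+O(1)$ and $[2(L+2b)]^{1/2}=\sigma(1+O(z_0/\sigma))$. ∎

**PROOF OF COROLLARY 2.1.** Let $f$ lie in the span of one block. The remaining data are independent of that block, and their distribution does not depend on $f$. The rescaled coefficients of $\check f$ in the block therefore form a randomized rule that satisfies (1.3).

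Apply Theorem 2.1 to every block and sum. Use Bessel's inequality for the global bound and (1.1) for the pointwise bound. For attainment, apply the rule of Theorem 2.1(b), or the rule (2.4), separately to each block. ∎

**PROOF OF COROLLARY 2.2.** Apply Lemma A.5 with $d=0$ to each block. Give the normalized blocks independent priors, each with mass $A/(A+1)$ at zero and the remaining mass uniform on the sphere $|\theta|^2=r$.

Under this prior, the data outside a block again act as a randomization. By (A.17), the prior mean of the expression in braces in the definition of $\Delta$ is at least $\sum_{j,m}B_{j,m}/(A_{j,m}+1)$. This proves both lower bounds.

For the upper bounds, sum over the blocks either (A.18) or the inequality of Lemma A.6 for the logistic weight, in both cases with $d=0$. In the second case let $\varepsilon\downarrow0$. ∎

**PROOF OF THEOREM 2.2.** Lemma A.6 with the hard weight and $y=\eta-\varepsilon$ gives $V_{EP}\le(1+o(1))e^{\varepsilon-\eta}\rho_*$ for small $\varepsilon$.

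Conversely, let $w$ be the hard weight with $y=\eta+\varepsilon$. Consider an EP rule that keeps the block when $S>\tau'$, where $\tau'\ge\tau+y/\kappa$. By (A.3), its risk at $r_*$ is

$$r_*-E_{r_*}\big[I(S>\tau')\,U(2h-U)/S\big].$$

We have $2h\ge U$ when $|D|\le2\sigma\ell$. So this risk is at least $R_w(r_*)-|\epsilon_N|$. By (A.10) and (A.12),

$$R_w(r_*)=R_o+G\beta(r_*)+2\zeta_*(\varepsilon+o(1)),$$

and therefore (1.3) fails for large $N$. Thus every EP rule satisfying (1.3) has $\tau'<\tau+y/\kappa$, and its no-signal risk is at least $R_w(0)\sim e^{-\eta-\varepsilon}\rho_*$. Letting $\varepsilon\downarrow0$ gives $V_{EP}\sim e^{-\eta}\rho_*\sim eV$.

Now consider a Stein rule satisfying (1.3), and put $\tau'=(1+\mu)L$, $r_1=b+\sigma$ and $\tau_1=L+r_1$. By (A.13), its risk $R$ at $|\theta|^2=r_1$ must satisfy

$$r_1-R\ge G(r_1)(1-b/r_1)=(2+o(1))\kappa\sigma.$$

If $\tau'\ge\tau_1$, then (A.3) and Lemma A.2 give

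$$r_1-R\le2E_{r_1}\big[(S-\tau_1)_+h/S\big]=(4\varphi(0)+o(1))\kappa\sigma.$$

This is a contradiction, since $4\varphi(0)<1.6$. Hence $\tau'<\tau_1$, and so $V_S\ge\rho_S(L,r_1/L)$.

By (A.1), $1+\lambda_*^2\le CN^2$ and $\kappa L^{1/2}\le2N$. Also $\tau-\tau_1\sim\sigma z_0$. Proposition 2.1 therefore yields

$$\frac{V_S}{\rho_*}\ge N^{-C}\exp\Big\{\int_{\tau_1}^{\tau}\frac{s-L}{2s}\,ds\Big\}=\exp\{(1+o(1))\kappa\sigma z_0\}.$$

Finally, $\kappa^2\sigma^2\ge\kappa u\ge H_*$, $z_0^2\sim\ln H_*$ and $V\asymp\rho_*$. ∎

**PROOF OF COROLLARY 3.1.** Let $u_M$, $\sigma_M$ and $\kappa_M$ correspond to the threshold $\lambda_M^2$, and let $z_M=(\ln\ln M)^{1/2}$. Fix $0<\varepsilon<1$ and take $tL=u_M-(1\pm\varepsilon)\sigma_Mz_M$. With $d=0$ we have $b=tL$ and $\gamma\asymp\ln M$. By Proposition 2.2,

$$\lambda_*^2L-u_M=\mp(\varepsilon+o(1))\sigma_Mz_M,\qquad H_*-\ln M=\mp(\varepsilon+o(1))\kappa_M\sigma_Mz_M.$$

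Here $\kappa_M\sigma_M\asymp(\ln M)^{1/2}$, while $\ln\rho_*=-H_*+O(\ln\ln M)$. By Corollary 2.2, $\Delta\asymp M\rho_*$ tends to infinity for the upper sign and to zero for the lower sign. Since $\Delta$ is nonincreasing in $t$ and $\sigma_M/L=[2(1+2\lambda_M^2)/L]^{1/2}$, the corollary follows. ∎
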